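# A Dichotomy for Estimating Maximum Entropy Grammars over Generalized Subsequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Heinz (2010) conjectured that string extension classes have probabilistic counterparts which can be estimated from positive data. This paper settles the polynomial-time form of that conjecture for generalized subsequences, taking the counterpart to be a maximum entropy grammar in which each occurrence of a pattern incurs a nonnegative, possibly infinite, penalty. The pattern shapes form a fixed family closed under shortening, and the alphabet and length bound vary. The learner must return a grammar of the same kind that is close in total variation.

Grammars over contiguous factors can be estimated in polynomial time. So can grammars over scattered subsequences, although their normalizing constants are hard to approximate. A class with both kinds of pattern can be estimated in polynomial time if and only if NP = RP. Under the symmetric external Diffie–Hellman assumption, such a class stays hard even if the learner may return any efficiently computable scoring function. The main reduction also shows that Ising models cannot be properly learned in total variation in polynomial time unless NP = RP.

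## 1 Introduction

Speakers learn both which words are possible and which are likely. Heinz (2010) gave a uniform account of the first ability for many language classes. A string extension learner collects the patterns found in its data and permits the words that contain no others. The patterns may be contiguous factors, scattered subsequences, or generalized subsequences, which mix the two. Learners for different kinds of pattern combine by running side by side, and Heinz proposed 3-factors together with 2-subsequences as a first model of phonotactics.

That paper ends by conjecturing that its classes can be turned into estimable classes of distributions. It does not say how, so a choice is needed. We use the standard probabilistic model of phonotactics, the maximum entropy grammar of Hayes and Wilson (2008). Each pattern has a penalty, and the probability of a word decays exponentially with its total penalty. Infinite penalties recover the categorical languages.

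This paper determines which generalized subsequence classes of this kind can be estimated in polynomial time. The alphabet size is part of the input, and the output must be a grammar of the same class.

| Patterns | Polynomial data | Polynomial time |
|---|---|---|
| factors only | yes | yes |
| subsequences only | yes | yes |
| any family containing both | yes | iff NP = RP |

The first row and the data bounds follow from standard methods. The contributions are the algorithm in the second row and the hardness in the third. The algorithm needs no bound on the penalties and never computes a normalizing constant. The hardness holds at constant accuracy and covers 3-factors with 2-subsequences. So, unless NP = RP, the free combination of categorical learners has no analogue for these distributions.

The closest work on strings is that of Heinz and Rogers (2010) and Shibata and Heinz (2019). Their models are normalized after every symbol. They define different distributions, to which the hardness results here do not apply.

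There is also related work on Markov random fields. Ising models can be learned in total variation from polynomially many samples (Devroye et al., 2020). Efficient algorithms assume bounded total interaction at each site or other regularity conditions (Vuffray et al., 2016; Klivans and Meka, 2017; Daskalakis et al., 2025), and strong repulsion is known to help in recovering the graph (Bresler et al., 2014b). Earlier hardness results concern learners that see only mean statistics (Bresler et al., 2014a; Montanari, 2015), models with hidden variables (Bogdanov et al., 2008), or learners that must generate new samples (De et al., 2015). Here the learner sees complete samples and need only write down weights. The resulting hardness theorem for Ising models appears to be new.

§2 collects the tools. §3 defines the distributions and states the dichotomy. §4 gives the estimator for subsequences, and §5 proves hardness for mixed families. §6 varies the model and the form of the output. §7 lists open questions.

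## 2 Preliminaries

The alphabet $\Sigma$ has $n$ letters, and $\Sigma^{\le\ell}$ is the set of words of length at most $\ell$. A string extension function $f$ maps each word to a finite set. The language of a finite set $G$ is $L_f(G)=\{w: f(w)\subseteq G\}$.

Total variation distance is $\|P-Q\|=\frac12\sum_w|P(w)-Q(w)|$. If an event $E$ has positive probability under both distributions, the triangle inequality gives
$$\|P(\cdot\mid E)-Q(\cdot\mid E)\|\le 2\|P-Q\|/Q(E).\tag{1}$$

Three known results are used.

**Fact 1** (stochastic gradient descent; see Nemirovski et al., 2009) Let $F$ be convex and differentiable on $[0,B]^d$. Suppose that at any point one can draw a vector of norm at most $\rho$ whose mean is within $\beta$ of $\nabla F$. Then $N$ projected gradient steps yield $\hat\theta\in[0,B]^d$ with
$$\mathbb E F(\hat\theta)-\min F\le B\sqrt d\,(\rho/\sqrt N+\beta).$$

By Markov's inequality, excess at most $\eta$ is therefore reached with probability $0.95$ when $N$ and $1/\beta$ are suitable polynomials in $B,d,\rho,1/\eta$. Rounding errors are absorbed into $\beta$.

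**Fact 2** (the Bonami and Paley–Zygmund inequalities; see O'Donnell, 2014, chap. 9) If $H$ is a real polynomial of degree at most $K$ in independent uniform bits, then
$$\Pr\left[\,|H|\ge\tfrac12\sqrt{\mathbb E H^2}\,\right]\ge\tfrac9{16}\,9^{-K}.$$

**Fact 3** Suppose a randomized polynomial-time algorithm finds the solution of every uniquely satisfiable Boolean formula with probability at least $1/2$. Then NP = RP (Valiant and Vazirani, 1986). If NP = RP, the witnesses of any NP relation can be sampled almost uniformly in randomized polynomial time (Jerrum et al., 1986).

## 3 Grammars and Distributions

**Definition 1** A *pattern* is a nonempty tuple $g=(x_1,\dots,x_j)$ of nonempty strings. Its *shape* is $\langle|x_1|,\dots,|x_j|\rangle$. The count $c_g(w)$ is the number of factorizations $w=u_0x_1u_1\cdots x_ju_j$.

A *family* is a finite nonempty set of shapes closed under shortening. To shorten a shape is to decrease a coordinate by one and drop it if it becomes zero, provided some coordinate remains.

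Fix a family. Let $k$ be the largest coordinate sum of its shapes, and $r$ their largest number of coordinates. Let $A$ be the set of patterns with these shapes. Then $d=|A|=O(n^k)$, and all counts on $\Sigma^{\le\ell}$ are at most $\ell^k$. The associated string extension function is $f(w)=\{g\in A:c_g(w)>0\}$.

The family is *local* if $r=1$, *piecewise* if every coordinate is 1, and *mixed* otherwise. A mixed family contains $\langle2\rangle$, $\langle1,1\rangle$, and the shape consisting of $r$ ones.

**Example 1** Local families give the factors of length at most $k$. Piecewise families give the subsequences of length at most $k$, as in the Strictly $k$-Piecewise languages. Every generalized subsequence vector of Heinz (2010, §5.6) generates a family by shortening. The family generated by $\langle2,1\rangle$ is mixed, and so is the one generated by $\langle3\rangle$ and $\langle1,1\rangle$.

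**Definition 2** A *weighted grammar* is a vector $\theta\in[0,\infty]^A$. For $w\in\Sigma^{\le\ell}$, with $\infty\cdot0=0$, let
$$H_\theta(w)=\sum_{g\in A}\theta_gc_g(w),\qquad P_\theta(w)=e^{-H_\theta(w)}/Z_\theta .$$
The number $e^{-H_\theta(w)}$ is the *score* of $w$, and $Z_\theta$ is the sum of all scores.

The empty word has score 1, so $Z_\theta\ge1$. The support of $P_\theta$ is $L_f(G)\cap\Sigma^{\le\ell}$, where $G$ is the set of patterns of finite weight.

**Definition 3** A family is *efficiently estimable* if some randomized algorithm does the following for every $\theta$. Given $n,\ell,\varepsilon$ and independent samples from $P_\theta$, it runs in time polynomial in $n,\ell,1/\varepsilon$. With probability at least $2/3$, it returns a weighted grammar $\theta'$ over the same family with $\|P_{\theta'}-P_\theta\|\le\varepsilon$.

**Theorem 1** Local families and piecewise families are efficiently estimable. A mixed family is efficiently estimable iff NP = RP.

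This follows from Theorems 2–4. The first step is to dispose of large weights.

**Lemma 1** Let $B\ge\ell\ln(n+1)+t$. Replacing each $\theta_g$ by $\min(\theta_g,B)$ moves $P_\theta$ by at most $e^{-t}$.

**Proof:** No score decreases. A word whose score changes contains a pattern of new weight $B$, so its new score is at most $e^{-B}$. There are at most $(n+1)^\ell$ words. The added score therefore totals at most $e^{-t}$, while $Z_\theta\ge1$. □

It thus suffices to estimate grammars in $[0,B]^A$, with probability $0.9$, in time that is also polynomial in $B$. Indeed, for a suitable $t=O(\log(2n\ell/\varepsilon))$, the replacement moves the target by at most $\varepsilon/2$ and the law of the whole sample by at most $0.1$.

**Theorem 2** Every family can be estimated from polynomially many samples. Polynomial time suffices if the family is local or if NP = RP.

**Proof:** Let $\theta\in[0,B]^A$. The function $F(\theta')=\mathbb E_{P_\theta}H_{\theta'}+\ln Z_{\theta'}$ is convex, and $F(\theta')-F(\theta)=\mathrm{KL}(P_\theta\,\|\,P_{\theta'})$. Its gradient is $\mathbb E_{P_\theta}c-\mathbb E_{P_{\theta'}}c$, where $c$ is the vector of counts. One data word and one approximate sample from $P_{\theta'}$ give a gradient estimate of polynomial norm. Fact 1 and Pinsker's inequality prove the first claim.

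For the second claim it remains to sample $P_{\theta'}$ quickly. For a local family, use dynamic programming over the position and the last $k-1$ letters. If NP = RP, apply Fact 3 to the pairs $(w,j)$ with $1\le j\le N(w)$, where $N(w)$ is an integer within 1 of $2^te^{-H_{\theta'}(w)}$. Since $Z_{\theta'}\ge1$, a polynomially large $t$ makes the rounding error exponentially small. □

## 4 Estimating Piecewise Grammars

The method of Theorem 2 samples from its own hypotheses. For subsequences this is out of reach.

**Example 2** Let the letters $1,\dots,n$ be the vertices of a graph, and let $\ell=n$. Give the subsequence $(i,j)$ infinite weight if $i\ge j$ or if $i$ and $j$ are adjacent. Give every other pattern weight 0. Then $P_\theta$ is uniform on the independent sets, and $Z_\theta$ counts them. Approximate counting and sampling are both intractable unless NP = RP (Dyer et al., 2002).

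The estimator rests on a different property: deleting a letter never lowers a score. Short deletions from typical words are therefore well represented in the data. These deletions determine the weight of every frequent pattern, and rare patterns can simply be forbidden.

Fix a piecewise family and $\theta\in[0,B]^A$, and write $P=P_\theta$. Let $w-i$ be $w$ with its $i$th letter deleted, and put
$$D_{\theta'}(w,i)=H_{\theta'}(w)-H_{\theta'}(w-i).$$
This is linear in $\theta'$. Its coefficients count the occurrences that use position $i$, so they lie in $[0,\ell^k]$. Let $\mathrm{Ins}(u)$ be the set of pairs $(w,i)$ with $|w|\le\ell$ and $w-i=u$. It has at most $n\ell$ elements. Define
$$J(\theta';u)=\sum_{i=1}^{|u|}D_{\theta'}(u,i)+\sum_{(w,i)\in\mathrm{Ins}(u)}e^{-D_{\theta'}(w,i)},\qquad F(\theta')=\mathbb E_{u\sim P}\,J(\theta';u).$$
This loss adapts to strings Besag's (1977) pseudolikelihood for point processes.

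**Definition 4** Given $0<\varepsilon<1$, let
$$\gamma=\frac{\varepsilon}{6d},\qquad \tau=\frac{\varepsilon}{4(2\ell)^{2k}},\qquad \eta=\frac{\gamma\tau^2}{6k(n\ell)^{k-1}}.$$
The estimator has three steps.

1. Estimate $P(g\in f(w))$ to within $\gamma$ for every $g\in A$. Let $G$ contain the patterns whose estimate is at least $2\gamma$.
2. Find $\hat\theta\in[0,B]^A$ at which $F$ is within $\eta$ of its minimum on $[0,B]^A$.
3. Return $\theta'$, where $\theta'_g=\hat\theta_g$ for $g\in G$ and $\theta'_g=\infty$ otherwise.

Step 1 succeeds with probability $0.95$ on polynomially many samples, by Hoeffding's inequality. For step 2, $J$ is convex in $\theta'$. Since $D_{\theta'}\ge0$, each partial derivative of $J$ has absolute value at most $(n+1)\ell^{k+1}$. Fact 1 therefore applies, using a fresh word at each step. Both steps take polynomial time, and both succeed with probability at least $0.9$. Assume from now on that they do.

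Put $\delta(w,i)=D_{\hat\theta}(w,i)-D_\theta(w,i)$. Call $w$ *bad* if $|\delta(w,i)|>\tau$ for some $i$. Call $w$ *clean* if no word obtained from it by at most $k-1$ deletions is bad.

**Lemma 2** The words that are not clean have total probability less than $\gamma$.

**Proof:** Since $P(w-i)=P(w)e^{D_\theta(w,i)}$, collecting the two contributions of each pair $(w,i)$ gives
$$F(\theta')=\sum_wP(w)\sum_i\left(D_{\theta'}(w,i)+e^{D_\theta(w,i)-D_{\theta'}(w,i)}\right).$$
With $\psi(t)=t+e^{-t}-1$, it follows that
$$\eta\ge F(\hat\theta)-F(\theta)=\sum_wP(w)\sum_i\psi(\delta(w,i)).$$
The function $\psi$ is convex, has its minimum $0$ at $0$, and is at least $t^2/3$ on $[-1,1]$. Hence $P(\text{bad})\le3\eta/\tau^2$.

A word $u$ arises by $j$ deletions from at most $(n\ell)^j$ words, each of probability at most $P(u)$. Summing over bad $u$ and over $j<k$ gives the bound $3k(n\ell)^{k-1}\eta/\tau^2=\gamma/2$. □

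**Lemma 3** If $w$ is clean and $g\in f(w)$, then $|\hat\theta_g-\theta_g|\le(2\ell)^{k-1}\tau$.

**Proof:** Let $\Delta=\hat\theta-\theta$. For a set $I$ of positions of $w$, let $w_I$ be the subsequence there. Expand the polynomial
$$p(z)=\sum_{1\le|I|\le k}\Delta_{w_I}\prod_{i\in I}(1-z_i)=\sum_{|S|\le k}p_S\prod_{i\in S}z_i .$$
At the indicator vector $1_T$, its value is $H_{\hat\theta}-H_\theta$ evaluated on $w$ with the positions $T$ deleted.

By inclusion–exclusion, $p_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}p(1_T)$. For nonempty $S$, fix $j\in S$ and pair each $T\subseteq S\setminus\{j\}$ with $T\cup\{j\}$. Each pair contributes $\pm\delta(u,i)$ for some $u$ within $k-1$ deletions of $w$. So $|p_S|\le2^{k-1}\tau$.

Now substitute $z_i=1-z'_i$ and compare the coefficients of $\prod_{i\in I}z'_i$. This gives
$$\Delta_{w_I}=(-1)^{|I|}\sum_{S\supseteq I}p_S .$$
For nonempty $I$ the sum has at most $\ell^{k-1}$ terms. □

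**Theorem 3** Every piecewise family is efficiently estimable.

**Proof:** Each $g\in G$ occurs with probability at least $\gamma$. By Lemma 2 it occurs in some clean word, so Lemma 3 applies to it.

Each $g\notin G$ occurs with probability at most $3\gamma$. Thus $L=L_f(G)\cap\Sigma^{\le\ell}$ has $P(L)\ge1-\varepsilon/2$.

A word has at most $\ell^k$ pattern occurrences in all. So for $w\in L$,
$$|H_{\theta'}(w)-H_\theta(w)|\le\ell^k(2\ell)^{k-1}\tau\le\varepsilon/4 .$$
Outside $L$ the new score is 0. Hence $Z_{\theta'}\le e^{\varepsilon/4}Z_\theta$, and $P_{\theta'}(w)\ge e^{-\varepsilon/2}P(w)$ on $L$. It follows that
$$\|P_{\theta'}-P\|\le1-e^{-\varepsilon/2}(1-\varepsilon/2)\le\varepsilon. \qquad\square$$

Step 1 is a string extension learner with a frequency threshold. It prevents poorly estimated weights from giving a large total score to words unlike any in the data. For mixed families, preventing this is intractable.

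## 5 Mixed families

Fix constants $k\ge r\ge2$. This section builds a grammar whose permitted words fall into several visible groups and one hidden group. The hidden group encodes the solution of a formula, and the target penalizes it so heavily that it is effectively absent from the data. A learner must penalize it too. However, each of its patterns also occurs in the visible groups, and any penalty that works reveals a bit of the solution.

### 5.1 A masked circuit

Let $\Phi$ be a formula with exactly one satisfying assignment $\alpha^*$, and fix an index $i$. The goal is to find $\alpha^*_i$.

Choose distinct points $x^0,x^1\in\{0,1\}^{r+1}$, each with an even number of ones. Let $V$ consist of all the other points, and let $x^*=x^{\alpha^*_i}$. From $\Phi$ and $i$, build a NAND circuit that accepts $(x,\alpha)$ iff
$$(x\in V\text{ and }\alpha=0)\quad\text{or}\quad(\Phi(\alpha)\text{ holds and }x=x^{\alpha_i}).$$
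It accepts exactly one input for each $x\in V\cup\{x^*\}$, and no other inputs.

Describe the circuit over $\mathbb F_2$, with one variable per wire. Each gate gives an equation $uv+z+1=0$, and the output gives $z+1=0$. We mask this system by secret sharing, in the spirit of Ishai et al. (2003), and by the parity constraints of Tseitin (1968).

1. Replace every wire variable by a sum of $s=2k+1$ new variables, its *shares*.
2. For each input wire $x_j$, add a variable $X_j$ and the equation $X_j+(\text{sum of the shares of }x_j)=0$.
3. Expand each equation into monomials, without cancellation. Each monomial occurrence is a *cell*. An equation has between $s+1$ and $s^2+s+1$ cells. The cells $X_1,\dots,X_{r+1}$ are the *core* cells.
4. For each unordered pair of cells in the same equation, add a *link* variable belonging to both.

A *letter* of a cell is an assignment to the variables of its monomial and to its links, such that the links sum to the value of the monomial. We also allow *blank* cells, each with one fresh variable and two letters. Different cells have disjoint sets of letters, each of size at most a constant $c_0$.

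Letters of different cells are *compatible* if they agree on common variables. A *configuration* chooses one letter per cell, with all choices pairwise compatible. Let $\Omega$ be the set of configurations, and $\Omega_x$ the set of those with $X=x$.

Adding the link conditions of an equation yields the equation itself, since every link appears twice. Conversely, suppose the equation holds, and choose any of its cells as a *root*. The links that avoid the root can be set freely. The conditions at the other cells then determine the links to the root, and the root's own condition follows.

So $\Omega$ is the disjoint union of the sets $\Omega_x$ for $x\in V\cup\{x^*\}$, and these sets have equal size. Each is parametrized bijectively by free bits: $s-1$ shares per wire, the free links, and the blanks. A letter depends only on the bits of at most three wires and one equation, or on one blank bit. Thus any $k$ letters depend on at most $K$ free bits, where $K$ depends only on $k$.

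Let $U$ be the uniform distribution on $\bigcup_{x\in V}\Omega_x$. It can be sampled without knowing $\alpha^*$.

**Lemma 4** For each set $C$ of at most $k$ cells and each $x\in\{0,1\}^{r+1}$, there is a distribution $\mu_{C,x}$ on the letters of $C$ with these properties.

1. It can be computed efficiently without knowing $\alpha^*$.
2. It depends on $x_j$ only if the core cell $X_j$ is in $C$.
3. For $x\in V\cup\{x^*\}$, it is the marginal on $C$ of the uniform distribution on $\Omega_x$.

**Proof:** In each equation choose a root outside $C$. Give independent uniform values to the shares and blanks in $C$, and to the links of $C$ that avoid the roots. Set $X_j=x_j$ for the core cells in $C$. Then fill in each cell's link to its root from that cell's condition. This defines $\mu_{C,x}$ and gives the first two properties.

The cells of $C$ involve at most $2k<s$ shares of any wire. On $\Omega_x$ these shares are therefore independent and uniform, whatever the wire values. Given all shares, the links that avoid the roots are independent and uniform. This gives the third property. □

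### 5.2 Reading a bit from an estimate

An *admissible energy* is a sum $H=\sum_Ch_C$, where each $C$ has at most $k$ cells, at most $r$ of them core. Each $h_C$ is a table indexed by the letters of $C$, with entries in $\mathbb R\cup\{\infty\}$. Let $Q_H$ be the distribution on $\Omega$ proportional to $e^{-H}$, and put
$$\bar H(x)=\sum_C\mathbb E_{\mu_{C,x}}h_C .$$
By Lemma 4, $\bar H$ can be computed in polynomial time from the tables. For $x\in V\cup\{x^*\}$, it is the mean of $H$ on $\Omega_x$.

Let $R=2^{r+1}$ and $\varepsilon_0=9^{-K}/(16R^2)$.

**Lemma 5** If $H$ is admissible and $\|Q_H-U\|\le\varepsilon_0$, then $\bar H$ is strictly larger at $x^*$ than at the other point of $\{x^0,x^1\}$.

**Proof:** Adding a constant to $H$ affects neither hypothesis nor conclusion. So assume that
$$Q_H(\omega)=\frac{e^{-H(\omega)}}{|V|\,|\Omega_{x^*}|}.$$
For $x\in V$, the mean of $|e^{-H}-1|$ on $\Omega_x$ is then at most $2R\varepsilon_0$. If $|H|>1/(2R)$, then $|e^{-H}-1|\ge1/(4R)$. By Markov's inequality,
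$$\Pr_{\Omega_x}\left[\,|H|>1/(2R)\,\right]\le8R^2\varepsilon_0=\tfrac12\,9^{-K}\qquad(x\in V).\tag{2}$$

For $x\in V$, every tuple in the support of $\mu_{C,x}$ has probability at least $2^{-K}$. By (2), $h_C$ is finite on it. The same holds at $x^0$ and $x^1$. Indeed, $C$ omits some core cell $X_j$, and flipping the $j$th bit leads into $V$ without changing $\mu_{C,x}$. So $\bar H$ is finite everywhere.

On $\Omega_x$ with $x\in V$, the energy is a real polynomial of degree at most $K$ in the free bits. Fact 2 and (2) force $\sqrt{\mathbb EH^2}\le1/R$. Hence $|\bar H(x)|\le1/R$ on $V$.

Every summand of $\bar H$ ignores some coordinate of $x$. Therefore
$$\sum_x(-1)^{x_1+\dots+x_{r+1}}\bar H(x)=0 .$$
Both $x^0$ and $x^1$ have positive sign in this sum, so $\bar H(x^0)+\bar H(x^1)\le|V|/R<1$.

Finally, $U$ gives $\Omega_{x^*}$ no mass. By Jensen's inequality,
$$\varepsilon_0\ge Q_H(\Omega_{x^*})\ge e^{-\bar H(x^*)}/R .$$
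Thus $\bar H(x^*)\ge1$, and $\bar H$ is negative at the other point. □

A penalty that suppresses the hidden group does exist. Let $y$ equal $1$ at $x^*$, $-1$ at the other point of $\{x^0,x^1\}$, and $0$ on $V$. The two points have equal parity, so the monomial of degree $r+1$ cancels in the multilinear expansion of $y$. Group the remaining monomials by a missing variable and add constants. This gives
$$y+\kappa=y_1+\dots+y_{r+1},$$
where each $y_j$ is nonnegative and ignores $x_j$, and $\kappa\ge0$ is bounded in terms of $r$.

Once the cells are ordered, a *core pattern* is a subsequence with one letter from each core cell except some $X_j$, taken in order. Its letters determine $y_j(x)$, which we call its *charge*. The charges in a configuration sum to $\kappa$ if $x\in V$, and to $\kappa+1$ if $x=x^*$.

### 5.3 From configurations to words

**Theorem 4** For every mixed family there is a constant $\varepsilon>0$ such that polynomial-time estimation to accuracy $\varepsilon$ implies NP = RP.

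**Proof:** Use the construction above with the family's $k$ and $r$, and let $\varepsilon=\varepsilon_0/16$.

*The target.* List the nonblank cells, inserting blanks so that any two core cells are more than $k$ places apart. Call this list the *body*, and let $b$ be its length. We may assume $b$ is large. Add a *margin* of $p=ab$ blank cells at each end, where $a$ is a large constant. Let $\ell=b+2p$, and let $\Sigma$ consist of all letters, so that $n=O(b)$. Identify a configuration with the word listing its letters in order.

Define $\theta$ as follows, with all other weights 0.

1. The factor $\sigma\sigma'$ has infinite weight unless the cell of $\sigma'$ immediately follows that of $\sigma$.
2. The subsequence $(\sigma,\sigma')$ has infinite weight if its letters lie in different cells and are incompatible.
3. A core pattern has weight $b$ times its charge.

A mixed family contains all the shapes used. Core cells share no variables, so the last two rules do not conflict.

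*Simulating the data.* A word of positive score lists compatible letters along an interval of cells. Call it *visible* if it covers the body and has $X\in V$. Every visible word has score $e^{-\kappa b}$, and there are at least $2^{2p}$ of them. The words that cover the body and have $X=x^*$ have at most $e^{-b}$ times the total score of the visible words.

An interval that does not cover the body misses one margin entirely. The words on such intervals have total score at most $(\ell+1)^2\,2^pc_0^{\,b}$. For large enough $a$, this too is at most $e^{-b}$ times the visible total. So $P_\theta$ is within $2e^{-b}$ of the uniform distribution $U'$ on visible words.

To sample $U'$, draw the body as under $U$. Then draw each margin independently and uniformly from its $2^{p+1}-1$ possibilities. This can be done with exponentially small error and does not require $\alpha^*$. Both margins are complete with probability at least $1/4$. That event is $\Omega$, and $U'(\cdot\mid\Omega)=U$.

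*Decoding.* Run the estimator on samples from $U'$. It draws only polynomially many, so with probability $2/3-o(1)$ it returns $\theta'$ with $\|P_{\theta'}-U'\|\le2\varepsilon$. By (1),
$$\|P_{\theta'}(\cdot\mid\Omega)-U\|\le16\varepsilon=\varepsilon_0 .$$

On $\Omega$, the energy $H_{\theta'}$ is a sum over placements of shapes. A placement covers at most $k$ cells in at most $r$ contiguous blocks, and no block holds two core cells. So $H_{\theta'}$ is admissible, and Lemma 5 reveals $x^*$ and hence $\alpha^*_i$.

Repetition and majority vote recover every bit of $\alpha^*$ with probability at least $1/2$. Fact 3 gives NP = RP. □

This completes the proof of Theorem 1. The reduction is unaffected if grammars may also weight prefixes and suffixes of length at most $k$, since these add only admissible terms.

## 6 Other models

### 6.1 Rewards, sets, and spins

Theorem 3 assumes that weights are nonnegative and that every occurrence is counted. Both assumptions matter. An *Ising model* is a distribution on $\{0,1\}^n$ proportional to $e^{-H(z)}$, where $H$ is a real quadratic polynomial.

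**Theorem 5** Suppose NP ≠ RP. For each class below there is a constant $\varepsilon>0$ such that no polynomial-time algorithm, given samples from an arbitrary member, returns a member within distance $\varepsilon$ with probability $2/3$.

1. Piecewise grammars with fixed $k\ge2$ in which weights may be negative.
2. Piecewise grammars with fixed $k\ge2$ and nonnegative weights, with energy $\sum_{g\in f(w)}\theta_g$.
3. Ising models.

**Proof:** Use §5.1 with $r=k$ and no blanks, taking $k=2$ in the third case. Let $M$ be the number of cells, so that there are $n=O(M)$ letters. Order the cells, give each core pattern $M$ times its charge as weight, and let $a$ be a large constant. In each case we give a target that can be sampled to within $e^{-\Omega(M)}$ without $\alpha^*$, and we check that an estimate yields an admissible energy. Decoding then proceeds as in Theorem 4.

(1) Let $\ell=M$. Forbid $(\sigma,\sigma')$ unless the cell of $\sigma$ precedes that of $\sigma'$ and the letters are compatible. Give every letter weight $-aM$. The words of positive score are partial configurations, of which there are at most $2^n$. An incomplete one has at most $e^{(\kappa-a)M}$ times the score of a configuration with $X\in V$. So the target is within $e^{-\Omega(M)}$ of $U$. Every energy in the class is admissible on $\Omega$.

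(2) Let $\ell=M^3$. Forbid $(\sigma,\sigma')$ if the letters are distinct and either share a cell or are incompatible. Call a word *saturated* if its letter set is a configuration and it contains every string of length $k$ over that set as a subsequence.

A word over a configuration is saturated if it splits into $k$ pieces that each contain all $M$ letters. For a random word of length at least $\ell/2$, this fails with probability at most $kM(1-1/M)^{\lfloor\ell/2k\rfloor}=e^{-\Omega(M^2)}$. Shorter words form a still smaller fraction. The words with fewer than $M$ distinct letters number at most $2^n(\ell+1)(M-1)^\ell=M^\ell e^{-\Omega(M^2)}$.

All scores are at most 1, and saturated words have score $e^{-O(M)}$. So the target is within $e^{-\Omega(M)}$ of the result of drawing a configuration from $U$ and then a uniform word over its letters. Every configuration has equally many saturated words. On those words, any energy in the class depends only on the configuration and is admissible. Condition on saturation and pass to letter sets.

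(3) Use one bit $z_\sigma$ per letter, and identify configurations with their indicator vectors. Let
$$H(z)=aM\Big[\sum_{\text{cells }t}\Big(\sum_{\sigma\in t}z_\sigma-1\Big)^2+\sum_{\text{incompatible }\sigma,\sigma'}z_\sigma z_{\sigma'}\Big]+M\sum_{\text{core }(\sigma,\sigma')}\mathrm{charge}(\sigma,\sigma')\,z_\sigma z_{\sigma'} .$$
Outside $\Omega$ the energy is at least $aM$, so the model is within $e^{-\Omega(M)}$ of $U$. Every quadratic polynomial is admissible on $\Omega$. □

### 6.2 Arbitrary scoring functions

A learner might try to avoid Theorem 4 by returning something other than a grammar. A *scorer* is any circuit that assigns nonnegative rational scores, not all zero, to the words of $\Sigma^{\le\ell}$. It represents the distribution proportional to those scores.

The symmetric external Diffie–Hellman assumption (SXDH) concerns efficiently generated groups $\mathbb G_1,\mathbb G_2$ of a large prime order $q$, with an efficient nondegenerate bilinear pairing. It says that the decisional Diffie–Hellman problem is hard in each group. We take group elements to have unique, efficiently recognizable encodings. The subspace-hiding step below is standard in pairing-based cryptography (see Chen et al., 2012).

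**Theorem 6** Assume SXDH, and fix a mixed family. No polynomial-time algorithm, given samples from an arbitrary $P_\theta$, returns a scorer within distance $1/1000$ with probability $2/3$.

**Proof:** For $v\in\mathbb F_q^3$, let $[v]_i$ be the triple obtained by raising the generator of $\mathbb G_i$ to the coordinates of $v$. Given a known plane, two encoded uniform vectors from it are indistinguishable from two encoded uniform vectors on a random line in it. This is the Diffie–Hellman assumption for $\mathbb G_i$, after random scaling and a change of basis.

Choose a uniform pair of nonzero orthogonal vectors $u,v$. Publish $[u_1]_1,[u_2]_1,[v_1]_2,[v_2]_2$, with the vectors drawn uniformly in one of two ways:

- (I) $u_1,u_2\in\mathrm{span}(u)$ and $v_1,v_2\in u^\perp$;
- (II) $u_1,u_2\in v^\perp$ and $v_1,v_2\in\mathrm{span}(v)$.

Each is indistinguishable from drawing $u_1,u_2\in\mathrm{span}(u)$ and $v_1,v_2\in\mathrm{span}(v)$. So (I) and (II) are indistinguishable.

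Let $S=\{[z]_1:z\cdot v_1=z\cdot v_2=0\}$. The pairing gives a public circuit recognizing $S$. Except with probability $O(1/q)$, the set $S$ encodes the span of $u_1,u_2$ and can therefore be sampled publicly. Its size is then $q$ in (I) and $q^2$ in (II).

Build a circuit that accepts the all-zero input and the inputs $(1,z)$ with $z\in S$. Call the first bit the *flag*. Give each input wire and each gate a cell. Its letters are the locally correct assignments to its wires, with acceptance required at the output. Place these cells between margins, and impose rules 1 and 2 of §5.3. Give weight $\ln|S|$ to the letter of the flag cell with value 1.

By the count in §5.3, this grammar is exponentially close to the following distribution $P^*$. Toss a fair flag. Take the all-zero input if it is 0, and a uniform $z\in S$ if it is 1. Fill in the gates and draw the margins uniformly. The same public procedure samples $P^*$ in (I) and (II). Within the support of $P^*$, each word with flag 0 is exactly $|S|$ times as likely as each word with flag 1.

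Run the learner on $P^*$. With probability $2/3-o(1)$, its distribution $Q$ has $\|Q-P^*\|\le0.002$. The words with $Q(w)/P^*(w)\notin[1/2,2]$ then have $P^*$-mass at most $0.008$. Draw one fresh word with each flag. Except with probability $0.032$, the ratio of their scores is within a factor of 4 of $|S|$. Comparing this ratio with $q^{3/2}$ identifies each of (I) and (II) with probability above $0.6$, contradicting SXDH. □

## 7 Conclusion and open questions

For maximum entropy grammars over generalized subsequences, Heinz's conjecture always holds as a claim about data. As a claim about polynomial time, it holds exactly for the local and the piecewise families, unless NP = RP. These two cases are tractable for different reasons. Local grammars can be normalized efficiently, and piecewise scores cannot fall when a letter is deleted.

Several questions remain. For linguistics, the hard grammars use growing alphabets and long words. It would be useful to find a condition, true of attested phonotactic systems, under which local and long-distance penalties can be estimated together.

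For learning theory, the exponents in Theorem 3 have not been optimized, and it is open how few samples an efficient estimator needs. It is also open whether Theorem 6 follows from a general assumption such as the existence of one-way functions.

Finally, the dichotomy covers only generalized subsequences. Which other string extension functions have efficiently estimable weighted grammars is not known.
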